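# Euclidean Minimum Spanning Tree and Hierarchical Spatial Clustering in Logarithmic Depth, with Less Work in Odd Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give deterministic parallel algorithms for the exact Euclidean minimum spanning tree (EMST) and the HDBSCAN\* spanning tree of $n$ points with arbitrary real coordinates. For every fixed dimension $d\ge2$, every $\varepsilon>0$ and constant minPts, they take
$$O\big(n^{2-2/(\lfloor d/2\rfloor+1)+\varepsilon}\big)\text{ work}\qquad\text{and}\qquad O(\log n)\text{ depth}.$$
The depth is optimal on a CREW PRAM. The work replaces $\lceil d/2\rceil$ in the classical exponent by $\lfloor d/2\rfloor$, so it also improves the published sequential bounds in every odd dimension $d\ge5$. In five dimensions the exponent drops from $3/2$ to $4/3$. Our approach combines a packing bound for almost disjoint halfspace ranges with a procedure that covers such ranges in a constant number of rounds.

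## 1 Introduction

We consider two spanning tree problems on $n$ points in $\mathbb R^d$. In the EMST problem, an edge weighs its Euclidean length. In HDBSCAN\* [4], the weight also reflects the density around the two endpoints. The two trees encode the single-linkage and the density-based cluster hierarchies.

Agarwal, Edelsbrunner, Schwarzkopf and Welzl [1] reduced EMST to the bichromatic closest pair problem (BCCP) and obtained expected time $O(n^{2-2/(\lceil d/2\rceil+1)+\varepsilon})$. Chan and Zheng [5] removed the extra factors without changing the exponent. Recently, Cheng, Mo and Ding [6] gave a sequential algorithm for $d=3$ with expected time $O(n\log^{25}n)$.

In the parallel setting, Wang, Yu, Gu and Shun [16] compute both trees in $O(n^2)$ work and $O(\log^2n)$ depth. Their appendix gives a randomized EMST algorithm with the exponent of [1] and depth $O(\log^3n\log^*n)$.

This paper lowers both the work and the depth in their main theorems, without randomization (Theorems 3.3 and 3.4). The first odd dimensions compare as follows.

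| $d$ | Sequential expected time [5, 6] | Our work, at depth $O(\log n)$ |
|---|---|---|
| 3 | $O(n\log^{25}n)$ | $O(n^{1+\varepsilon})$ |
| 5 | $O(n^{3/2})$ | $O(n^{4/3+\varepsilon})$ |
| 7 | $O(n^{8/5})$ | $O(n^{3/2+\varepsilon})$ |
| 9 | $O(n^{5/3})$ | $O(n^{8/5+\varepsilon})$ |

For $d=5$, an exponent below $4/3$ would give one for Hopcroft's point–line incidence problem [10]. We do not improve the sequential running time for $d=3$ or for even $d$; there the contribution is the deterministic parallel algorithm. Our constants come from Ramsey's theorem and are far too large for practice. We also do not match the space bound of [16].

Our contributions are:

- Deterministic EMST and HDBSCAN\* algorithms with logarithmic depth in every fixed dimension.
- A smaller work exponent in every odd dimension $d\ge5$, with no assumption on precision, spread or general position.
- A packing bound for almost disjoint halfspace ranges in $\mathbb R^{2k+2}$ with exponent $k$. The shallow packing lemma [9], which assumes a weaker separation, has exponent $k+1$.

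Section 2 gives definitions and standard tools. Section 3 presents the algorithms, and Section 4 proves the packing bound on which their work depends. Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem Definitions

**EMST.** The input is a set $\mathcal P$ of $n$ distinct points in $\mathbb R^d$. The output is a minimum spanning tree (MST) of the complete graph with weights $|pq|$.

**HDBSCAN\*.** The *core distance* $\mathrm{cd}(p)$ is the distance from $p$ to its minPts-th nearest point, counting $p$ itself. The output is an MST for the *mutual reachability distance* $d_m(p,q)=\max\{\mathrm{cd}(p),\mathrm{cd}(q),|pq|\}$.

**BCCP and BCCP\*.** Given point sets $R$ and $B$, BCCP asks for a pair in $R\times B$ minimizing $|pq|$. BCCP\* asks for a pair minimizing $d_m(p,q)$.

### 2.2 Parallel Primitives

We measure work and depth on a CREW PRAM with unit-cost real arithmetic. We use the following deterministic routines, each of logarithmic depth:

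- Sorting, prefix sums and minimum, in $O(n\log n)$ work.
- An MST of a connected graph with $M$ edges, in $O(M\log M)$ work [7].
- A constant number of nearest neighbors of every point of $\mathcal P$, in $O(n\log n)$ work [3].

We also use a standard derandomization by bounded independence, as in Goodrich and Ramos [11].

**Lemma 2.1.** *Fix $c,\delta>0$ and let $N$ be large. Suppose we are given a set $U$ with $|U|\le N^c$, a rate $p\le1$, and at most $N^c$ sets $X\subseteq U$ with $p|X|\ge N^\delta$. In $N^{O(1)}$ work and $O(\log N)$ depth we can find $U'\subseteq U$ with $p|X|/2\le|U'\cap X|\le3p|X|/2$ for every given $X$.*

*Proof.* Fix an even $t>2(c+1)/\delta$. A random polynomial of degree less than $t$ over a prime field of size $\Theta(N^{2c})$ defines a $t$-wise independent sample of rate $(1+o(1))p$. By the $t$-th moment inequality, a given $X$ fails with probability $O(N^{-\delta t/2})$. So some polynomial works for all $X$, and we try all polynomials in parallel. ∎

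### 2.3 Relevant Techniques

**Lifting.** Throughout, $k=\lfloor d/2\rfloor$ and $r=2k+3$. A *function* means an affine function on $\mathbb R^{2k+2}$. Functions form a vector space of dimension $r$. The *cap* of $h$ is $\mathrm{cap}(h)=\{a:h(a)<0\}$.

We lift $p\in\mathbb R^d$ to $(p,|p|^2)$, padded with a zero if $d$ is even. A point then lies in a given open ball exactly when its lift lies in a corresponding cap.

**Approximations.** For every finitely supported probability measure $\mu$ and every $m\ge2$, there is a multiset of $O(m^3)$ points whose fraction in each cap differs from the $\mu$-measure of that cap by at most $1/m$ [15].

**Test functions.** We use a simple form of Matoušek's test sets [12]. Given a finite point set $Y$, add $r$ fixed affinely independent points. The hyperplanes $\{h:h(y)=0\}$ of all these points divide the function space into faces whose closures are pointed cones. Let $\mathcal T(Y)$ contain one generator of each one-dimensional face. It has $O(|Y|^r)$ members, each found by solving $r-1$ linear equations.

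**Lemma 2.2.** *Let $h$ be a function.*

*(a) It is a nonnegative combination of at most $r$ functions $g\in\mathcal T(Y)$, each with $Y\cap\mathrm{cap}(g)\subseteq\mathrm{cap}(h)$. Their caps cover $\mathrm{cap}(h)$.*

*(b) Some sum of at most $r$ members of $\mathcal T(Y)$ has the same signs on $Y$ as $h$.*

*Proof.* Let $\Phi$ be the relatively open face containing $h$. A function in its closure is negative at $y\in Y$ only if $h$ is. Carathéodory's theorem, applied to the extreme rays, gives (a). The sum of $\dim\Phi$ independent generators of extreme rays lies in $\Phi$, which gives (b). ∎

## 3 Parallel EMST and HDBSCAN\*

We first cover a family of caps by a small collection of shared sets. This gives a BCCP algorithm with constantly many levels of recursion, from which both spanning tree algorithms follow. The analysis uses the following bound, proved in Section 4.

**Packing Theorem.** *Fix $\varepsilon,\gamma\in(0,1]$ and let $N$ be sufficiently large. Let $A$ be a finite multiset in $\mathbb R^{2k+2}$, and let $W$ be an index set with $|W|\le N$. For each $b\in W$, let $h_b$ be a function and let $S_b\subseteq A\cap\mathrm{cap}(h_b)$ have exactly $s\ge1$ elements. If*
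$$|S_b\cap\mathrm{cap}(h_{b'})|\le N^{-\gamma}s\qquad\text{for all }b\ne b',\tag{1}$$
*then $|W|\le N^\varepsilon(|A|/s)^k$.*

### 3.1 Covering Caps in Parallel

The input is a multiset $A$ of at most $N$ points and a set $\mathcal C$ of at most $N$ functions. Given $\varepsilon\le1$, put
$$\lambda=\varepsilon/5,\qquad\gamma=\lambda\varepsilon/(9k),\qquad\omega=\lceil N^\gamma\rceil.$$

Round $i$ starts with a family $\mathcal C_i\subseteq\mathcal C$ and a set $S_h\subseteq A\cap\mathrm{cap}(h)$ for each $h\in\mathcal C_i$. Initially $\mathcal C_0=\mathcal C$ and $S_h=A\cap\mathrm{cap}(h)$. A round outputs the parts that few caps overlap substantially, and forwards the rest to a much smaller family.

**Peeling.** For each $h\in\mathcal C_i$ in parallel, set $S=S_h$ and repeat the following while $S\ne\emptyset$.

1. Let $\sigma$ be the power of $\omega$ with $\sigma/\omega<|S|\le\sigma$.
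2. Let $\mathcal A=\{g\in\mathcal C_i:|S\cap\mathrm{cap}(g)|\ge\sigma/\omega^2\}$.
3. If $|\mathcal A|\le N^{2\lambda}$, output $S$ and stop.
4. Otherwise let $\mathcal A_a=\{g\in\mathcal A:a\in\mathrm{cap}(g)\}$ and $S^+=\{a\in S:|\mathcal A_a|\ge|\mathcal A|/\omega^3\}$. Record $(S^+,\mathcal A)$ and remove $S^+$ from $S$.

**Forwarding.** If nothing was recorded, we finish. Otherwise we choose $\mathcal C_{i+1}\subseteq\mathcal C_i$ by Lemma 2.1 with rate $N^{-\lambda}$. The given sets are $\mathcal C_i$ and, for each record, the sets $\mathcal A$ and $\mathcal A_a$ with $a\in S^+$. All of them have at least $N^{2\lambda}/\omega^3$ members, so the lemma applies.

For a record, let $\mathcal A'=\mathcal A\cap\mathcal C_{i+1}$. Then $|\mathcal A'|\ge\omega^4$, and each $a\in S^+$ lies in at least a $1/(3\omega^3)$ fraction of its caps. A second use of Lemma 2.1, with rate $\omega^4/|\mathcal A'|$, selects at most $2\omega^4$ members whose caps cover $S^+$. We pass each point of $S^+$ to a selected member whose cap contains it. In the next round, $S_g$ consists of all points passed to $g$.

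**Theorem 3.1.** *For large $N$, the procedure takes $N^{O(1)}$ work and $O(\log N)$ depth. It outputs $O(N)$ sets $F\subseteq A$, each inside the cap of a member of $\mathcal C$, with*
$$\sum_F|F|^k\le N^\varepsilon|A|^k.$$
*For each $g\in\mathcal C$, it also finds at most $N^\varepsilon$ of these sets that cover $A\cap\mathrm{cap}(g)$.*

*Proof.* After a peeling iteration, the remaining points have at most $\sigma|\mathcal A|/\omega^3$ incidences with caps of $\mathcal A$. If $\sigma$ is unchanged, the next $\mathcal A$ is therefore a subset of the current one, smaller by a factor of at least $\omega$. Hence peeling takes $O(1/\gamma^2)$ iterations. Since $|\mathcal C_{i+1}|\le\frac32N^{-\lambda}|\mathcal C_i|$, there are at most $2/\lambda$ rounds. This bounds the work, the depth and the number of outputs.

Each $S_h$ is covered by at most one output and $O(\omega^4)$ sets of the next round. Unrolling the rounds covers each initial set by $O(\omega^{8/\lambda})\le N^\varepsilon$ outputs.

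Now fix a round and a value of $\sigma$, and suppose that $M$ functions produce an output with this value. Join two of them if either belongs to the final $\mathcal A$ of the other. This graph has at most $MN^{2\lambda}$ edges, so it has an independent set of size at least $M/(3N^{2\lambda})$.

Trim the outputs in this independent set to $s=\lfloor\sigma/\omega\rfloor+1$ points each. They satisfy (1), because $\sigma/\omega^2\le N^{-\gamma}s$. The Packing Theorem with parameters $\lambda,\gamma$ gives $M\le3N^{3\lambda}(|A|/s)^k$. These $M$ outputs thus contribute at most
$$M\sigma^k\le3N^{3\lambda}\omega^k|A|^k=O(N^{4\lambda}|A|^k).$$
There are only constantly many rounds and values of $\sigma$. ∎

### 3.2 BCCP

Suppose both input sets have at most $n$ points. Let $m=\lceil n^\alpha\rceil$, where $\alpha>0$ is a small constant chosen below, and let $u=m^{5r^2}$. These values stay fixed throughout the recursion.

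In each call we name the sets so that $x=|R|\le y=|B|$. Switching the roles of the two sides in this way follows Matoušek [13]. If $x\le u^3$, we compare all pairs. Otherwise we lift $R$ and proceed as follows.

1. Find $Y\subseteq R$ with $|Y|<m^4$ such that every cap avoiding $Y$ contains fewer than $x/m$ points of $R$. Let $\mathcal C$ consist of the members of $\mathcal T(Y)$ whose caps avoid $Y$.
2. Group the points of $R$ by which caps of $\mathcal C$ contain them. There are $O(|\mathcal C|^r)\le u$ groups. Cut the groups into at most $2u$ chunks of at most $\lceil x/u\rceil$ points.
3. Let $A$ contain one point per chunk. Apply Theorem 3.1 with $N=2u$ and parameter $\varepsilon/(20r^2)$. For each output $F$, let $R_F$ be the union of its chunks.
4. For each $q\in B$, find its nearest point $p_q\in Y$. Let $h_q$ represent the open ball with center $q$ and radius $|p_qq|$. Its cap avoids $Y$, so by Lemma 2.2(a) it is a nonnegative combination of at most $r$ members of $\mathcal C$. Find them by exhaustive search, and add $q$ to $B_F$ for each $F$ in their covers.
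5. Recurse on the pairs $(R_F,B_F)$ with both sides nonempty. Return the closest among the answers and the pairs $(p_q,q)$.

**Finding $Y$.** Start with $Y=R$. While $|Y|\ge m^4$, cut $Y$ into blocks with sizes in $[m^4,2m^4)$, and replace each block by a sample of rate $1/m$ from Lemma 2.1. The given sets are the block and all its intersections with caps that have at least $m^2$ points. Lemma 2.2(b) lists these intersections.

A cap holding a fraction $f$ of $Y$ holds a fraction at least $(f-m^{-2})/3$ after one iteration. There are $O(1/\alpha)$ iterations. So for large $n$, a cap that starts with $f\ge1/m$ meets the final $Y$.

**Theorem 3.2.** *BCCP on two sets of at most $n$ points can be solved deterministically in $O(n^{2-2/(k+1)+\varepsilon})$ work and $O(\log n)$ depth.*

*Proof.* Let $(p,q)$ be a closest pair. Either $(p_q,q)$ is equally close, or $p\in\mathrm{cap}(h_q)$. In the second case $(p,q)\in R_F\times B_F$ for some $F$. So the algorithm is correct.

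Write $x_F=|R_F|$ and $y_F=|B_F|$. Each $R_F$ lies in a cap avoiding $Y$, and $x_F\le2|F|x/u$. By Theorem 3.1,
$$x_F\le x/m,\qquad\sum_Fx_F^k=O(m^{\varepsilon/4}x^k),\qquad\sum_Fy_F=O(m^{\varepsilon/4}y).$$
The product of the two sizes shrinks by a factor of $m$ per level. Hence the recursion has at most $2\log_mn=O(1)$ levels below the root, each of depth $O(\log n)$.

Let $\theta=k/(k+1)$ and $\Psi(x,y)=(xy)^\theta+x+y$. Hölder's inequality gives
$$\sum_F(x_Fy_F)^\theta\le\Big(\sum_Fx_F^k\Big)^{1/(k+1)}\Big(\sum_Fy_F\Big)^\theta=O\big(m^{\varepsilon/4}(xy)^\theta\big).$$
If $k=1$, then $\sum_Fx_F=O(m^{\varepsilon/4}x)$. If $k\ge2$, then $\sum_Fx_F=O(ux)=O(x^{4/3})=O((xy)^\theta)$. So the sum of $\Psi$ over all calls grows by a factor $O(m^{\varepsilon/4})$ per level, and is $O(n^{2\theta+\varepsilon/2})$ at every level.

Apart from recursion, a call takes $O((x+y)m^C\log n)$ work, where $C$ depends on $d$ and $\varepsilon$ but not on $\alpha$. We choose $\alpha=\varepsilon/(3C)$. ∎

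### 3.3 EMST

We use the reduction of Agarwal et al. [1], which creates all its BCCP instances at once. Cover $\mathbb R^d\setminus\{0\}$ by constantly many open simplicial cones, such that any two vectors in one cone form an angle below $60^\circ$.

For each cone, choose coordinates in which it is the positive orthant. Write each point's rank in each coordinate in binary, giving equal values equal ranks. For each vector $(l_1,\dots,l_d)$ of bit positions, group the points by the first $l_i-1$ bits of their $i$-th rank, for all $i$. Within a group, let $R$ contain the points whose next bits are all 0, and let $B$ contain those whose next bits are all 1. We keep $(R,B)$ if both sets are nonempty.

These pairs have total size $O(n\log^dn)$, and sorting constructs them in $O(\log n)$ depth. Every ordered pair of distinct points belongs to some $R\times B$.

For each $(R,B)$ there is a point $z$ such that $z-p$ and $q-z$ lie in the cone for all $p\in R$ and $q\in B$. The angle bound gives $|pp'|<\max\{|zp|,|zp'|\}$ and $|zp|<|pq|$, and likewise on the other side. Therefore
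$$|pp'|,\ |qq'|<\max\{|pq|,|p'q'|\}\qquad(p,p'\in R,\ q,q'\in B).\tag{2}$$
We compute one BCCP edge for each pair, and return an MST of these edges.

**Theorem 3.3.** *For fixed $d\ge2$ and $\varepsilon>0$, an EMST can be computed deterministically in $O(n^{2-2/(\lfloor d/2\rfloor+1)+\varepsilon})$ work and $O(\log n)$ depth. Every CREW algorithm needs depth $\Omega(\log n)$.*

*Proof.* It suffices to show that any $p,q$ are connected by computed edges of length at most $|pq|$. Take a pair $(R,B)$ with $p\in R$ and $q\in B$, and let $(p',q')$ be its edge. Then $|p'q'|\le|pq|$. By (2), both $|pp'|$ and $|qq'|$ are smaller than $|pq|$. Induction on the distance completes the path.

The cost follows from Theorem 3.2 with a smaller $\varepsilon$, since the exponent is at least one and the pairs have total size $O(n\log^dn)$.

For the lower bound, take $n$ bits. On a line, place points at $0$ and $1$. Place the $i$-th further point at $i/(n+1)$ if bit $i$ is one, and at $i+1$ otherwise. The EMST contains the edge $\{0,1\}$ exactly when all bits are zero. Computing OR needs depth $\Omega(\log n)$ [8]. ∎

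The lower bound does not cover the concurrent writes allowed in [16].

### 3.4 HDBSCAN\*

We first compute the minPts nearest neighbors of all points. This gives the core distances and all edges $pq$ with $|pq|<\mathrm{cd}(p)$. To these edges we add one BCCP\* edge for each pair $(R,B)$ of Section 3.3, and we return an MST under $d_m$.

To solve BCCP\*, sort $R\cup B$ by core distance, $c_1\le c_2\le\cdots$. Let $\delta_i$ be the BCCP distance among the first $i$ points, or $\infty$ if one color is missing. The optimum is $\min_i\max\{c_i,\delta_i\}$, and the closest pair of a minimizing prefix attains it.

The sequence $\delta_i$ is nonincreasing. So the minimum occurs at the first index with $\delta_i\le c_i$ or just before it, or at the last index if there is no such index. We locate it by a search that makes $\lceil n^{\varepsilon/3}\rceil$ BCCP calls in parallel per round.

**Theorem 3.4.** *For constant minPts, the HDBSCAN\* spanning tree can be computed deterministically within the work and depth of Theorem 3.3.*

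*Proof.* We show by induction on $\tau=d_m(p,q)$ that $p$ and $q$ are connected by selected edges of weight at most $\tau$. If $|pq|<\tau$, then $\tau$ is the core distance of an endpoint, and $pq$ itself is selected.

Otherwise, take $(R,B)$ with $p\in R$ and $q\in B$, and let $(p',q')$ be its edge. Then $d_m(p',q')\le\tau$. By (2), $|pp'|<\tau$, and so $d_m(p,p')\le\tau$. Suppose $p\ne p'$. If $d_m(p,p')<\tau$, induction connects $p$ and $p'$. If $d_m(p,p')=\tau$, the first case shows that $pp'$ is selected. The same argument connects $q$ and $q'$.

The searches take $O(1/\varepsilon)$ rounds, so Theorem 3.2 with parameter $\varepsilon/3$ gives the bounds. ∎

## 4 Packing Almost Disjoint Caps

We now prove the Packing Theorem, keeping its notation. Hidden constants depend only on $k$, $\varepsilon$ and $\gamma$.

If there are too many sets $S_b$, then a typical $k$-tuple lies in many of them. We turn this into $2k+1$ functions with sharply different growth rates. Only two dimensions of the function space then remain, and they put the $h_b$ in a linear order. Binary search in this order shows that points lie in few sets, which is a contradiction. We present these steps in reverse.

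### 4.1 Searching with a Frame

Let $c_0=\binom{2k+1}2$. Fix $K>2c_0$ such that the binary entropy of $c_0/K$ is at most $\varepsilon/10$.

A *frame* consists of $K$ nonempty convex sets, called *zones*, and a $(2k+1)$-dimensional space $V$ of functions, such that every nonzero $v\in V$ has a zero in at most $c_0$ zones.

**Lemma 4.1.** *Let $L=\lceil\log_2N\rceil$ and $t\ge4LN^{-\gamma}s$. Fix a frame and a set $G\subseteq W$. Suppose each $b\in G$ has a subset $S'_b\subseteq S_b$ with at least $t$ points in every zone. Then*
$$\Big|\bigcup_{b\in G}S'_b\Big|=\Omega(N^{-\varepsilon/10}|G|t).$$

*Proof.* We may assume $|G|\ge2$. By (1), every zone contains a point of $S'_b$ outside any two prescribed caps of other indices.

It follows that each $h_b$ has a zero in every zone. So does any difference of positive multiples of $h_b$ and $h_{b'}$, for $b\ne b'$. These functions are nonzero, and hence none of them belongs to $V$.

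The quotient of the function space by $V$ has dimension two. Keep a quarter of $G$, choose coordinates in the quotient, and rescale each $h_b$ by a positive number, so that its image is $(1,\tau_b)$. The numbers $\tau_b$ are distinct.

Build a balanced binary tree whose leaves are these indices, ordered by $\tau_b$. The *separators* of a node are the last leaf $x$ of its left subtree and the first leaf $x'$ of its right subtree. A point $a$ *votes left* at the node if $h_x(a)<h_{x'}(a)$, and votes right otherwise.

Let $b$ be a leaf below the node. Consider the points of $S'_b$ that avoid the caps of the separators other than $b$. We claim that in all but $c_0$ zones, every such point votes for the side containing $b$.

Suppose $b$ is on the left. If $b=x$, then $h_x(a)<0\le h_{x'}(a)$. Otherwise, for some $\eta\in(0,1)$,
$$v=\eta h_b+(1-\eta)h_{x'}-h_x\in V.$$
Every zone contains a point of $S'_x$ outside the caps of $b$ and $x'$, and $v$ is positive there. So $v$ is positive throughout all but $c_0$ zones. In those zones, each point $a$ under consideration has $h_b(a)<0\le h_{x'}(a)$, and therefore
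$$h_x(a)<(1-\eta)h_{x'}(a)\le h_{x'}(a).$$
The right side is symmetric, and the claim follows.

For each $b$, some zone is exceptional at no more than $c_0L/K$ ancestors. At least $t-2LN^{-\gamma}s\ge t/2$ points of $S'_b$ in that zone avoid the caps of all separators on the path, other than $b$. Each of these points reaches $b$ by following its own votes, except at no more than $c_0L/K$ depths.

The point and the set of exceptional depths determine $b$. So a point is counted for at most
$$\sum_{i\le c_0L/K}\binom Li\le(2N)^{\varepsilon/10}$$
indices. Double counting finishes the proof. ∎

### 4.2 Constructing Frames

We use a theorem of Pór [14, Theorem 1.3]; Bukh, Loh and Nivasch [2] study related sequences. Fix $\Gamma>1$ and a target length. Every sufficiently long sequence in $\mathbb R^w$, any $w$ of whose members are independent, has a subsequence of that length with the following property. In a suitable basis all coordinates are positive, and the ratio of any two coordinates changes monotonically, by a factor greater than $\Gamma$ at each step.

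The conclusion also holds, within some subspace, for every long sequence of nonzero vectors. Indeed, Ramsey's theorem gives a long subsequence whose $w$-tuples are all independent or all dependent. In the second case the span is smaller and we use induction. For $w=1$ we keep the vectors of one sign.

Let $\Lambda=5k^2$. Given sets $Z_1,\dots,Z_K$, write $f\prec f'$ if both functions are positive on all the sets and
$$\frac{f'(z')}{f(z')}\ge\Lambda\,\frac{f'(z)}{f(z)}\qquad\text{whenever }z\in Z_j,\ z'\in Z_{j'},\ j<j'.$$
This relation is transitive, and it survives shrinking the sets. A *cell* of a finite set $\mathcal H$ of functions is a maximal set on which each member of $\mathcal H$ has constant sign. Cells are convex.

**Warm-up.** We first treat functions that each cut off one point.

**Lemma 4.2.** *There is a constant $K_1$ such that any functions $\phi_1,\dots,\phi_{K_1}$ determine a set $\mathcal H$ of $O(1)$ functions with the following property. Suppose points $a_1,\dots,a_{K_1}$ satisfy $\phi_j(a_j)<0$, and $\phi_l(a_j)>0$ for $l\ne j$. Then there are indices $p<j_1<\dots<j_K<q$ and $f\in\mathcal H$ such that*
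$$\phi_q\prec f\prec\phi_p$$
*along the cells containing $a_{j_1},\dots,a_{j_K}$.*

*Proof.* We may assume the functions are nonzero. Put $\Theta=9r\Lambda$ and apply Pór's theorem with $\Gamma=\Theta^2$. On a long subsequence, it writes
$$\phi_l=\sum_{i\le w}c_i(l)f_i,\qquad w\le r,\quad c_i(l)>0.$$
Let $\mathcal H$ contain all $\pm f_i$ and all $c_i(l)f_i\pm\kappa c_{i'}(l)f_{i'}$ with $\kappa\in\{r,\Theta\}$.

A term of $\phi_l$ *dominates* at a point if its absolute value is at least $\Theta$ times that of every other term. It then has the sign of $\phi_l$ and is within a factor of two of it.

Fix $a_j$. Two nonzero terms are within a factor $\Theta$ of each other for at most one $l$. Hence $\phi_l$ has a dominating term at $a_j$ for all but $r^2$ values of $l$.

By Ramsey's theorem, we can pass to a further subsequence, of length at least $K+r^2+2$, with fixed indices $i^+,i^-,i^0$ such that:

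- term $i^+$ of $\phi_l$ dominates at $a_j$ whenever $l<j$;
- term $i^-$ of $\phi_l$ dominates at $a_j$ whenever $l>j$;
- term $i^0$ is a most negative term of $\phi_j$ at $a_j$.

The alternative that no term ever dominates in the first or second case is excluded by the preceding count.

Let $p$ and $q$ be the first and last indices, and let $f=-f_{i^0}$. For $p<j<q$, the functions $f_{i^+},f_{i^-},f$ are positive at $a_j$. Since $\phi_j(a_j)<0$, each positive term of $\phi_j$ at $a_j$ is at most $r\,c_{i^0}(j)f(a_j)$. These comparisons and the dominations hold on the entire cell of $a_j$.

Let $z$ and $z'$ lie in the cells of $a_j$ and $a_{j'}$, where $p<j<j'<q$. The terms of $\phi_j$ give
$$\frac{f_{i^+}(z)}{f(z)}\le r\frac{c_{i^0}(j)}{c_{i^+}(j)},\qquad\frac{f_{i^+}(z')}{f(z')}\ge\Theta\frac{c_{i^0}(j)}{c_{i^+}(j)}.$$
The terms of $\phi_{j'}$ give
$$\frac{f(z)}{f_{i^-}(z)}\le\frac{c_{i^-}(j')}{\Theta\,c_{i^0}(j')},\qquad\frac{f(z')}{f_{i^-}(z')}\ge\frac{c_{i^-}(j')}{r\,c_{i^0}(j')}.$$
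Both ratios grow by a factor of at least $9\Lambda$. Replacing $f_{i^+}$ by $\phi_p$ and $f_{i^-}$ by $\phi_q$ loses a factor of at most four. ∎

**Joining $k$ chains.** Let $(g_I)$ be an array of functions indexed by the $k$-subsets of $\{1,\dots,K_2\}$. It *separates* points $a_1,\dots,a_{K_2}$ if $g_I(a_j)$ is negative for $j\in I$ and positive for $j\notin I$.

**Lemma 4.3.** *For a suitable constant $K_2$, every array determines a list of $O(1)$ frames with the following property. Whenever the array separates a sequence of points, some frame in the list has one of these points in each zone.*

*Proof.* Take any $K_1+k-1$ indices and any $i\in\{1,\dots,k\}$. Let $P$ consist of the first $i-1$ of these indices and $Q$ of the last $k-i$. Apply Lemma 4.2 to $\phi_l=g_{P\cup\{l\}\cup Q}$, with $l$ ranging over the rest. Let $\mathcal H$ be the union of the resulting sets over all these choices. It has constant size and depends only on the array.

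Now fix separated points. Write a set of $K+k+1$ indices in increasing order as $P,p,j_1,\dots,j_K,q,Q$, with $|P|=i-1$. Call it *$i$-linked* if some $f\in\mathcal H$ satisfies
$$g_{P\cup\{q\}\cup Q}\prec f\prec g_{P\cup\{p\}\cup Q}$$
along the $\mathcal H$-cells of $a_{j_1},\dots,a_{j_K}$. By Lemma 4.2, any $K_1+k-1$ indices contain an $i$-linked set.

Color each set by the values of $i$ for which it is $i$-linked. For large $K_2$, Ramsey's theorem gives $K_1+K+2k$ indices on which the color is constant. Every set among them is then $i$-linked for every $i$. From these indices, choose
$$p_1<\dots<p_k<j_1<\dots<j_K<q_1<\dots<q_k,$$
and put $e_i=g_{\{p_1,\dots,p_i,q_{i+1},\dots,q_k\}}$. Along the cells of $a_{j_1},\dots,a_{j_K}$ we obtain
$$e_0\prec f^{(1)}\prec e_1\prec\dots\prec f^{(k)}\prec e_k,\qquad f^{(i)}\in\mathcal H.$$

Consider a nontrivial linear combination of these $2k+1$ functions. Where it vanishes in one of the cells, two nonzero terms are within a factor $2k$ in absolute value. Since $\Lambda>4k^2$, this happens in at most one cell for each pair of terms. So the combination has a zero in at most $c_0<K$ cells.

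The functions are thus independent, and their span forms a frame with these cells. There are only $O(1)$ choices of functions and cells. ∎

### 4.3 A Hierarchy of Classes

Lemma 4.1 needs many indices that share one frame. We therefore draw the separating functions from small families. Set
$$c_1=4r\binom{K_2}k,\quad\beta=\frac{\min\{\varepsilon,\gamma\}}{10c_1},\quad m=N^\beta,\quad T=\lceil2/\beta\rceil,\quad\ell=\lceil N^{\varepsilon/(10T)}\rceil.$$
Choose $K_3$ such that every $T$-coloring of the $k$-subsets of a $K_3$-set has a monochromatic $K_2$-set. Let $\xi=1/(4K_3^{k+1})$.

**Lemma 4.4.** *There are subsets $S_b^*\subseteq S_b$ of size $\Omega(s)$ and a tree of depth at most $T$ whose nodes, called classes, are subsets of $W$, such that:*

1. *The root is $W$, children partition their parent, and leaves have at most $m$ indices.*
2. *Each internal class $G$ has an ordered list $\mathcal C_G$ of $O(m^{3r})$ functions, none vanishing at a point of $A$. Its children are labeled by distinct members of this list.*
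3. *If $b$ lies in the child labeled $g$, then $S_b^*\subseteq\mathrm{cap}(g)$. At most $\ell$ functions preceding $g$ have caps containing more than $\xi|S_b^*|$ points of $S_b^*$.*

*Proof.* Choose a constant $J$ with $\ell^{J/2}>N$. For $i=T-1,\dots,0$, define the constants
$$\zeta_i=\xi\prod_{i<l<T}(\zeta_l^J/r).$$
We work from the root down, maintaining sets $S_b^i$ of size $\Omega(s)$ at depth $i$, with $S_b^0=S_b$.

Let $G$ be a class at depth $i$ with $|G|>m$. Let $\mu$ be the average of the uniform measures on the sets $S_b$, $b\in G$. By (1), $\mu(\mathrm{cap}(h_b))\le2/m$ for $b\in G$. Take an approximation $Y$ of $\mu$ with error $1/m$. Let $\mathcal C_G$ contain the members of $\mathcal T(Y)$ whose caps have measure at most $4/m$.

By Lemma 2.2(a), at most $r$ of these caps cover each $S_b$. Add a tiny positive constant to each function, so that it has no zero in $A$ and its cap contains the same points of $A$.

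Call $g$ *$j$-heavy* for $b$ if its cap contains at least a $\zeta_i^j/r$ fraction of $S_b^i$. The number $n_j$ of such functions is nondecreasing in $j$ and lies in $[1,N]$. So some $j=j(b)<J$ has $n_{j+1}\le\sqrt\ell\,n_j$.

Order $\mathcal C_G$ at random. The probability that the first $\ell$ of the $(j+1)$-heavy functions include no $j$-heavy one is at most $(1-\ell^{-1/2})^\ell<1/N$. Fix an order in which this happens for no $b$.

Assign $b$ to the child labeled by its first $j$-heavy function $g$, and put $S_b^{i+1}=S_b^i\cap\mathrm{cap}(g)$. Let $S_b^*$ be the set reached at the leaf. At most $\ell$ earlier functions are $(j+1)$-heavy. The cap of any other earlier function contains fewer than $\zeta_i|S_b^{i+1}|\le\xi|S_b^*|$ points of $S_b^i$. This proves property 3.

Finally, a child $G'$ labeled $g$ satisfies $4/m\ge\mu(\mathrm{cap}(g))=\Omega(|G'|/|G|)$. Thus $|G'|\le|G|/\sqrt m$ for large $N$, and the depth is at most $T$. ∎

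### 4.4 Proof of the Packing Theorem

Suppose that $|W|>N^\varepsilon(|A|/s)^k$. Take the hierarchy of Lemma 4.4, and put $D=N^{\varepsilon/2}>m$.

**Most tuples branch.** For $\mathbf a\in A^k$ and a class $G$, let $G(\mathbf a)=\{b\in G:\mathbf a\in(S_b^*)^k\}$. For $b\in W(\mathbf a)$, say that $(b,\mathbf a)$ *branches* at a class $G\ni b$ if:

- $|G(\mathbf a)|\ge D$; and
- more than $\ell$ children preceding the child of $b$ meet $G(\mathbf a)$.

Fix $\mathbf a$. If $(b,\mathbf a)$ never branches, follow $b$ down to the first class with $|G(\mathbf a)|<D$. Each step enters one of the first $\ell+1$ children that meet $W(\mathbf a)$. So at most $(\ell+1)^TD=O(N^{0.6\varepsilon})$ indices $b$ never branch with $\mathbf a$.

If $(b,\mathbf a)$ branches at $G$, then more than $\ell$ earlier labels have caps containing $\mathbf a$. By property 3, one of these caps contains at most a $\xi$ fraction of $S_b^*$. For each branching pair, fix one such class and function, and call them its *witness*.

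**Random points are separated.** Choose $b\in W$ uniformly, and then choose $K_3$ independent uniform points of $S_b^*$. A given $k$-subtuple fails to branch with probability
$$O\Big(\frac{|A|^kN^{0.6\varepsilon}}{|W|s^k}\Big)=O(N^{-0.4\varepsilon}).$$
Given $b$ and a branching subtuple, each other sample lies in its witness cap with probability at most $\xi$. So with probability at least $1/2$, every $k$-subtuple branches and its witness cap contains no other sample.

In that event, color each subtuple by the depth of its witness class. Some $K_2$ samples then have all their witnesses in one class $G\ni b$. They are separated by an array drawn from $\mathcal C_G$.

Call a point *popular* in $G$ if it lies in at least $D$ sets $S_{b'}$ with $b'\in G$. The $K_2$ samples are popular in $G$. On the other hand, $G$ has at most $|G|s/D$ popular points.

**Many indices share a frame.** Applying Lemma 4.3 to all arrays from $\mathcal C_G$ gives a list of at most $m^{c_1}$ frames for $G$. So for some depth $i$, the following event has probability at least $1/(2T)$: the index $b$ has an internal class at depth $i$, and a frame in the list of that class has a popular sample in every zone.

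At least $|W|/(4T)$ indices $b$ give this event conditional probability at least $1/(4T)$. For each of them, a single frame succeeds with probability at least $1/(4Tm^{c_1})$. By a union bound over the $K_3$ samples, every zone of that frame contains at least
$$t=\Omega(s/m^{c_1})$$
popular points of $S_b^*$.

The classes at depth $i$ are disjoint. Hence some class $G$ contains $\Omega(|G|)$ of these indices, and $\Omega(|G|/m^{c_1})$ of them share their frame.

Since $m^{c_1}\le N^{\gamma/10}$, Lemma 4.1 applies to these indices and their popular points. Using also $m^{c_1}\le N^{\varepsilon/10}$, we obtain
$$\frac{|G|s}{N^{\varepsilon/2}}\ \ge\ \Omega\Big(\frac{N^{-\varepsilon/10}|G|s}{m^{2c_1}}\Big)\ \ge\ \Omega\Big(\frac{|G|s}{N^{0.3\varepsilon}}\Big).$$
This is false for large $N$. ∎

## 5 Conclusion

Both spanning trees can be computed deterministically in logarithmic depth, and each odd dimension has the same work exponent as the even dimension below it. Our argument does not remove the factor $n^\varepsilon$, and it does not give constants small enough for an implementation.
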